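# Steady-State Variance and the Convergence Rate of Monotone Load Balancing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steady state of a load balancing system is understood far better than the time needed to reach it. We show that this time is controlled by the steady state itself. Consider any stable system with Poisson arrivals, $n$ exponential servers of rates $\mu_i$, and a monotone routing policy. Examples are Join-the-Shortest-Queue (JSQ), power-of-$d$ choices and Join-the-Idle-Queue, under arbitrary compatibility constraints. Let $v$ be the steady-state variance of the total queue length. We prove that the system converges exponentially fast in total variation, with time constant $O((1+v)/\min_i\mu_i)$. If $v\ge1$, then from every initial state the distance stays bounded away from zero for a time of order $v/\sum_i\mu_i$. All constants are absolute.

For JSQ with unit-rate servers, any compatibility constraints and load $\rho<1$, we further show that the initially empty system converges in time $O(n/(1-\rho)^2)$. This is the exact worst-case order once $n$ and $1/(1-\rho)$ exceed absolute constants. On the extremal networks, static routing needs only time $O(\log n/(1-\rho)^2)$.

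**Keywords:** Load Balancing System; Join-the-Shortest-Queue; Transient Analysis; Coupling; Monotonicity

## 1 Introduction

Load balancing policies are usually compared through their steady states. Drift and transform methods now give steady-state bounds for many policies and architectures [2, 6, 21]. Such a bound describes a real system only if the system settles before its traffic changes, and much less is known about how long settling takes. The queue length process is multidimensional and in general not reversible, and its stationary distribution is rarely explicit.

Ma and Maguluri [14] studied this question for JSQ with two identical servers. They bounded the total variation (TV) distance to the steady state by $O((1-\rho)^{-3}t^{-1})$. They conjectured an exponential rate of order $(1-\rho)^2$, and asked about larger systems, heterogeneous servers and more complicated models. Their proof has two features that are not specific to two servers. It uses a coupling that preserves order and never increases the difference between two systems. It also takes a *steady-state* bound as an input to a *transient* bound.

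This suggests a general question: for order-preserving policies, does the steady state alone control the convergence time? We show that it does, through the variance of the total queue length.

### 1.1 Main contribution

Throughout, arrivals are Poisson and service times are exponential.

Theorem 1 applies to every stable system with a monotone routing policy. It shows that convergence is exponential. When the steady-state variance $v$ is at least one, it places the convergence time between constant multiples of $v/\sum_i\mu_i$ and $v/\min_i\mu_i$. The theorem assumes no drift condition, symmetry or state space collapse. By Corollary 1, any upper bound on the steady-state *mean* queue length of such a system also gives an exponential convergence rate.

Theorem 2 concerns JSQ under arbitrary compatibility constraints. For fixed service rates, it shows that the convergence time in heavy traffic is of order $(1-\rho)^{-2}$. This proves the conjecture of [14] for every such network. The theorem gives the dependence on $n$, and has a version for time-varying arrival rates.

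Theorem 3 shows that this dependence on $n$ is optimal for identical servers at high load. Even at a fixed load below one, JSQ can need time linear in $n$ on a network where static routing needs logarithmic time.

Section 2 contains the model and the results. Sections 3, 4 and 5 prove the three theorems, and Section 6 lists open problems.

### 1.2 Related work

Sharp convergence rates are known for the $M/M/1$ and $M/M/n$ queues [8, 19, 20], which are reversible birth-and-death chains. For power-of-$d$ choices with identical servers, Luczak and McDiarmid [13] proved mixing in time $O(\log n)$ at fixed $d$ and fixed load, from initial states that are not too large. Brightwell and Luczak [4] treated regimes in which the load tends to one. These papers already use the nonexpansive coupling of Section 3.1. In their symmetric setting they can give a much better dependence on $n$ than ours, and Theorem 3 shows that logarithmic mixing does not extend to general networks. Stability under compatibility constraints was studied by Foss and Chernova [7].

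The closest general results concern Markov chains of non-negative curvature in the sense of Ollivier [22]. For finite lazy chains of this kind, Münch and Salez [17] show that the TV distance between two copies decays like $t^{-1/2}$; see also [3]. Lemma 4(a) below is a continuous-time version of their estimate. They deduce a bound on the average mixing time by the squared mean distance between two stationary samples, divided by the smallest transition probability. For $n$ independent queues, this squared distance is larger than $v$ by a factor of order $n$.

Milman [15] discovered that, under convexity, concentration controls the spectral gap. Münch [16] proved a discrete version for finite *reversible* chains of non-negative curvature. Theorem 1 is a result of this type for non-reversible chains on an infinite state space, in which a single observable suffices.

We also use Loynes's backward construction [12], Newman's comparison argument for associated variables [18], the John–Nirenberg argument [10], and the Hairer–Mattingly proof of Harris's theorem [9]. Propagating a drift estimate along shortest paths is an idea from the curvature literature [22, 23].

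### 1.3 Notation

For a vector $x$, let $|x|=\sum_i|x_i|$ and $\|x\|_\infty=\max_i|x_i|$. For $l\ge0$, let $\|x\|_{(l)}$ be the sum of the $\min\{2^l,n\}$ largest values of $|x_i|$. This is a norm, and $\|x\|_{(l)}\le|x|$. Vectors are ordered coordinatewise, and $e_i$ is the $i$-th unit vector.

"Increasing" is meant in the weak sense. A function $f$ is *Lipschitz* if $|f(x)-f(y)|\le|x-y|$. A distribution is *associated* if any two bounded increasing functions have non-negative covariance under it. By truncation, this extends to square-integrable functions. We write $d_{\rm TV}(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. We do not optimize them.

## 2 Model and results

### 2.1 Model

There are $n$ single-server queues with infinite buffers. Server $i$ has exponential service times of rate $\mu_i>0$. Let $\mu_{\min}=\min_i\mu_i$ and $\mu_\Sigma=\sum_i\mu_i$.

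Jobs have finitely many types. Type $a$ arrives as an independent Poisson process of rate $\lambda_a$, and $\lambda=\sum_a\lambda_a$. A type-$a$ job that finds the queue length vector $x\in\mathbb Z_+^n$ joins queue $R_a(x)$. Any randomization used by the dispatcher is included in the type. The policy is **monotone** if, for every $a$,
$$x\le y\quad\Longrightarrow\quad x+e_{R_a(x)}\le y+e_{R_a(y)}. \tag{2.1}$$

Most standard policies are monotone. Suppose that type $a$ has a nonempty set $S_a$ of compatible servers and joins the server $i\in S_a$ that minimizes an increasing function $w_{a,i}(x_i)$. Ties are broken by a priority order attached to $a$. To check (2.1), let $x\le y$ and $i=R_a(x)$. If $y_i>x_i$, then $x+e_i\le y$. If $y_i=x_i$, then $R_a(y)=i$, because the other indices have not decreased.

This class contains JSQ, power-of-$d$ choices, shortest expected delay, Join-the-Idle-Queue (with $w_{a,i}(k)=\mathbb I_{\{k>0\}}$ and a random priority order), and static random routing.

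We call the case $w_{a,i}(k)=k$ a **JSQ network**. Its load is
$$\rho=\max_{\emptyset\ne U\subseteq\{1,\dots,n\}}\frac{\sum_{a:\,S_a\subseteq U}\lambda_a}{\sum_{i\in U}\mu_i},\qquad \epsilon=1-\rho. \tag{2.2}$$

Let $q(t)$ be the queue length process and $\mathcal L$ its generator. Let $\mathbb P_x^t$ be the distribution of $q(t)$ when $q(0)=x$, and write $P_tf(x)=\mathbb E_x[f(q(t))]$. The system is *stable* if it has a stationary distribution $\pi$. This distribution is unique, since the empty state can be reached from every state. We set
$$\bar q=\mathbb E_\pi|q|,\qquad v=\mathrm{Var}_\pi(|q|),\qquad \beta(t)=\sum_x\pi(x)\,d_{\rm TV}(\mathbb P_x^t,\pi).$$
The transition rates are bounded, so $\mathbb E_\pi[\mathcal Lf]=0$ for every $\pi$-integrable $f$.

### 2.2 Main results

**Theorem 1.** *Consider a stable system with a monotone policy. Then $v<\infty$, and the following hold.*

*(a) For every $s\ge\sqrt{1+v}$, every $x$ and every $t\ge0$,*
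$$d_{\rm TV}(\mathbb P_x^t,\pi)\le3\exp\Big(\frac{\mathbb E_\pi|x-q|}{s}-\frac{c\,\mu_{\min}t}{s^2}\Big),\qquad \beta(t)\le3\exp\Big(-\frac{c\,\mu_{\min}t}{s^2}\Big).$$

*(b) If $v\ge1$, then $d_{\rm TV}(\mathbb P_x^t,\pi)\ge c$ for every $x$ and every $t\le c\,v/\mu_\Sigma$.*

For given servers and $v\ge1$, the convergence time is therefore of order $v$, uniformly over arrival rates, compatibility constraints and monotone policies. Steady-state analyses usually bound the mean, and that is enough for the upper bound.

**Corollary 1.** *In the setting of Theorem 1, $v\le\bar q(\bar q+1)$. For every $s\ge1+\bar q$, every $x$ and every $t\ge0$,*
$$d_{\rm TV}(\mathbb P_x^t,\pi)\le9\exp\Big(\frac{|x|}{s}-\frac{c\,\mu_{\min}t}{s^2}\Big),$$
$$\big|\mathbb E_x|q(t)|-\bar q\big|\le(|x|+3s)\sqrt{d_{\rm TV}(\mathbb P_x^t,\pi)}.$$

For JSQ networks we obtain a bound in terms of the model parameters alone.

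**Theorem 2.** *Consider a JSQ network with load $\rho=1-\epsilon<1$. Let $\kappa=\mu_\Sigma/(n\mu_{\min})$ and, for a suitable absolute constant $C$, let*
$$T=\frac{C\,n(1+\log\kappa)^2}{\mu_{\min}\,\epsilon^2},\qquad t_x=\frac{2\|x\|_\infty}{\mu_{\min}\,\epsilon}.$$

*(a) The network is stable, and $d_{\rm TV}(\mathbb P_x^t,\pi)\le3\cdot2^{-(t-t_x)/T}$ for every $x$ and every $t\ge0$.*

*(b) If $\epsilon\le1/9$, then $d_{\rm TV}(\mathbb P_x^t,\pi)\ge1/2$ for every $x$ and every $t\le c/(\mu_\Sigma\epsilon^2)$.*

*(c) Suppose instead that the arrival rates are measurable functions of time, with load at most $\rho$ at every time. Then $d_{\rm TV}(\mathbb P_x^t,\mathbb P_y^t)\le3\cdot2^{-(t-\max\{t_x,t_y\})/T}$ for all $x$, $y$ and $t\ge0$.*

With unit-rate servers, $T=Cn/\epsilon^2$. The factor $n$ cannot be removed.

**Theorem 3.** *For every $n\ge15000$ and $0<\epsilon\le1/144$, there is a JSQ network with $n$ unit-rate servers and load $1-\epsilon$ such that $v\ge cn^2/\epsilon^2$ and*
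$$d_{\rm TV}(\mathbb P_x^t,\pi)\ge\tfrac12\qquad\text{for every $x$ and every } t\le cn/\epsilon^2 .$$
*The same network has a static routing policy under which the initially empty system is within TV distance $2ne^{-\epsilon^2t/4}$ of its own steady state.*

Both ends of Theorem 1 are thus attained with unit-rate servers. The network of Theorem 3 converges in time $O(v/n)$, by Theorem 2. A heavily loaded $M/M/1$ queue together with $n-1$ unused servers needs time of order $v$.

## 3 Proof of Theorem 1

Throughout this section the policy is monotone, the system is stable, and $s\ge\sqrt{1+v}$. Lemma 1 will show that $v$ is finite.

### 3.1 Coupling with common events

We drive the system by independent Poisson processes, one for each job type and one for each server. An event applies the map $x\mapsto x+e_{R_a(x)}$ or the map $x\mapsto(x-e_i)^+$. Each such map $F$ is increasing and satisfies $|F(x)-x|\le1$. For $x\le y$ it also satisfies
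$$|F(y)-F(x)|=|F(y)|-|F(x)|\le|y-x|.$$
For general $x$ and $y$, we compare both with their coordinatewise maximum $z$, as in [5]. Since $|z-x|+|z-y|=|x-y|$, we get $|F(x)-F(y)|\le|x-y|$. Hence every composition $\Psi$ of event maps satisfies
$$x\le y\ \Rightarrow\ \Psi(x)\le\Psi(y),\qquad|\Psi(x)-\Psi(y)|\le|x-y|. \tag{3.1}$$
This extends Lemma 2 of [14]. We combine it with the Poincaré and Harris–FKG inequalities for Poisson processes.

**Proposition 1** (Theorems 18.7 and 20.4 of [11]). *Let $f$ and $g$ be square-integrable functions of a Poisson process with finite total intensity $\Lambda$.*

*(a) If adding a point changes $f$ by at most one, then $\mathrm{Var}(f)\le\Lambda$.*

*(b) Suppose that $f$ and $g$ both increase when a point is added in a given measurable set, and both decrease when a point is added outside it. Then $\mathrm{Cov}(f,g)\ge0$.*

By (3.1), an extra arrival increases $q(t)$ and an extra service event decreases it. Either one moves $q(t)$ by at most one. Therefore $\mathbb P_x^t$ is associated, and every Lipschitz $f$ satisfies
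$$\mathrm{Var}_x\big(f(q(t))\big)\le(\lambda+\mu_\Sigma)\,t. \tag{3.2}$$

### 3.2 Proof of Theorem 1 from five lemmas

The first three lemmas describe the steady state. The last two concern the merging of two copies of the system. They are proved in Sections 3.3–3.7.

**Lemma 1.** *The distribution $\mathbb P_0^t$ is stochastically dominated by $\pi$ and converges to $\pi$. The distribution $\pi$ is associated, and for all integers $k,l\ge0$,*
$$\pi(|q|\ge k+l)\le\pi(|q|\ge k)\,\pi(|q|\ge l). \tag{3.3}$$
*All moments of $\pi$ are finite, and $\lambda\le\mu_\Sigma$.*

**Lemma 2.** *Let $\nu$ be an associated distribution on $\mathbb Z_+^n$ with finite second moments. Then $\sum_i\mathrm{Var}_\nu(q_i)\le\mathrm{Var}_\nu(|q|)$. For every Lipschitz $f$ and every $u\ge0$,*
$$\mathrm{Var}_\nu(f)\le\mathrm{Var}_\nu(|q|),\qquad \mathbb E_\nu\big[e^{\pm u(f-\mathbb E_\nu f)}\big]\le\mathbb E_\nu\Big[e^{2u\left||q|-\mathbb E_\nu|q|\right|}\Big].$$

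**Lemma 3.** *The function $W(q)=\exp\big(\big||q|-\bar q\big|/(4s)\big)$ satisfies $\mathbb E_\pi[W]\le5$.*

**Lemma 4.** *There is a Markovian coupling $(X(t),Y(t))$ of two copies of the system with the following properties for $t>0$.*

*(a) If it starts from $(x,y)$, then $\mathbb P(X(t)\ne Y(t))\le2|x-y|/\sqrt{\mu_{\min}t}$.*

*(b) Let the initial pair have any distribution, and let $h_0,h_1,\ldots\ge0$. Suppose that, for each $u\le t$,*
$$\mathbb P\big(\|X(u)-Y(u)\|_{(l)}\le h_l\text{ for all }l\big)\ge1-\delta .$$
*Then*
$$\mathbb P(X(t)\ne Y(t))\le\delta+\frac{2}{\mu_{\min}t}\sum_{l\ge0}2^{-l}h_l^2 .$$
*The lemma does not need stability, and it also holds for bounded time-varying arrival rates.*

**Lemma 5.** *We have $\beta(t)\le1/64$ for all $t\ge Cs^2/\mu_{\min}$.*

To obtain exponential decay, we use the following form of Harris's theorem. The proof is that of [9], and we include it to fix the constants.

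**Proposition 2.** *Let $V\ge0$ be a function on a countable set, and let $b>0$. Suppose that each of the Markov kernels $K_1,K_2,\dots$ satisfies*
$$KV\le\tfrac14V+b,\qquad d_{\rm TV}(K(x,\cdot),K(y,\cdot))\le\tfrac14\ \text{ whenever }V(x)+V(y)\le24b.$$
*Then, for all distributions $\nu$ and $\nu'$,*
$$d_{\rm TV}(\nu K_1\cdots K_k,\ \nu'K_1\cdots K_k)\le2^{-k}\Big(1+\frac{\mathbb E_\nu V+\mathbb E_{\nu'}V}{8b}\Big).$$

*Proof.* Write $S=V(x)+V(y)$ and $\Delta(x,y)=\mathbb I_{\{x\ne y\}}(1+S/(8b))$. Take one optimally coupled step from $x\ne y$. The expected new value of $\Delta$ is at most
$$d_{\rm TV}(K(x,\cdot),K(y,\cdot))+\frac14+\frac{S}{32b}.$$
In both cases $S\le24b$ and $S>24b$, this is at most $\frac12+\frac{S}{16b}=\frac12\Delta(x,y)$. Equal states stay equal, so iterating proves the claim. ∎

*Proof of Theorem 1(a).* We construct a drift function from the steady state. Let $B=1000$ and $L=\lceil16s\log(48B)\rceil$. Since $s\ge1$, the ratio $L/s$ is bounded by an absolute constant. By Lemma 5, we can therefore choose $T=Cs^2/\mu_{\min}$ such that
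$$\beta(T)\le\frac1{64},\qquad \delta:=\frac{2L}{\sqrt{\mu_{\min}T}}\le e^{-L/(8s)}\le\frac1{16}.$$
Define the set of good states
$$G=\Big\{g:\ d_{\rm TV}(\mathbb P_g^T,\pi)\le\tfrac1{16},\ \ P_TW(g)\le20\Big\}.$$
By Markov's inequality and Lemma 3, each of the two conditions fails with $\pi$-probability at most $1/4$. Thus $\pi(G)\ge1/2$. Let
$$f(x)=\min_{g\in G}|x-g|,\qquad V(x)=e^{f(x)/(16s)}.$$

*Step 1: good states.* Let $g\in G$ and $\nu=\mathbb P_g^T$. Jensen's inequality gives $\big|\mathbb E_\nu|q|-\bar q\big|\le4s\log20$. Hence
$$\mathbb E_\nu\exp\Big(\frac{\big||q|-\mathbb E_\nu|q|\big|}{4s}\Big)\le400 .$$
Since $\nu$ is associated and $f$ is Lipschitz, Lemma 2 gives
$$\mathbb E_\nu\big[e^{\pm(f-\mathbb E_\nu f)/(8s)}\big]\le400 .$$
The function $f$ vanishes on $G$, and $\nu(G)\ge\frac12-\frac1{16}\ge\frac25$. The bound with the minus sign therefore gives $e^{\mathbb E_\nu f/(8s)}\le1000$. The bound with the plus sign then gives
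$$P_T(V^2)(g)\le400\cdot1000\le B^2. \tag{3.4}$$

*Step 2: states with $f(z)\le L$.* Choose $g\in G$ with $|z-g|\le L$. By (3.1) and (3.4), $P_T(V^2)(z)\le e^{L/(8s)}B^2$. By Lemma 4(a), $d_{\rm TV}(\mathbb P_z^T,\mathbb P_g^T)\le\delta$. We couple these two distributions optimally and apply the Cauchy–Schwarz inequality on the event of disagreement. This gives
$$P_TV(z)\le P_TV(g)+\sqrt{\delta\,P_T(V^2)(z)}\le2B. \tag{3.5}$$
The triangle inequality also gives
$$d_{\rm TV}(\mathbb P_z^T,\pi)\le\delta+\tfrac1{16}\le\tfrac18. \tag{3.6}$$

*Step 3: states with $f(x)>L$.* A shortest lattice path from $x$ to $G$ contains a state $z$ with $f(z)\le L$ and $|x-z|=f(x)-L$. By (3.1) and (3.5),
$$P_TV(x)\le e^{(f(x)-L)/(16s)}P_TV(z)\le2Be^{-L/(16s)}V(x)\le\tfrac14V(x).$$

*Step 4: conclusion.* Steps 2 and 3 show that $P_TV\le V/4+b$ with $b=2B$. If $V(x)+V(y)\le24b$, then $f(x)\le L$ and $f(y)\le L$. In that case (3.6) gives $d_{\rm TV}(\mathbb P_x^T,\mathbb P_y^T)\le1/4$. So Proposition 2 applies.

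Iterating the drift inequality gives $P_{kT}V(0)\le4^{-k}V(0)+4b/3$. Lemma 1 and Fatou's lemma then give $\mathbb E_\pi V\le4b/3$. The distance to $\pi$ does not increase with time, so
$$d_{\rm TV}(\mathbb P_x^t,\pi)\le2^{-\lfloor t/T\rfloor}\Big(\frac76+\frac{V(x)}{8b}\Big).$$
The right-hand side is at most $3V(x)2^{-t/T}$, and its $\pi$-average is at most $3\cdot2^{-t/T}$. Finally, $\pi(G)\ge1/2$ implies $f(x)\le2\,\mathbb E_\pi|x-q|$. This proves both bounds. ∎

*Proof of Theorem 1(b).* Take $s^2=1+v\le2v$. Lemma 3 gives $\mathbb E_\pi(|q|-\bar q)^4\le Cv^2$. Fix $x$ and $t$, and let $Z(q)=|q|-\mathbb E_x|q(t)|$. Then
$$\mathbb E_\pi Z^2=v+(\mathbb E_\pi Z)^2,\qquad \mathbb E_\pi Z^4\le8\big(Cv^2+(\mathbb E_\pi Z)^4\big).$$
So $\mathbb E_\pi Z^4\le C(\mathbb E_\pi Z^2)^2$. By the Paley–Zygmund inequality, $\pi(Z^2\ge v/2)\ge c_0$ for an absolute constant $c_0>0$. On the other hand, (3.2) and $\lambda\le\mu_\Sigma$ give $\mathbb P_x^t(Z^2\ge v/2)\le4\mu_\Sigma t/v$. The two probabilities differ by at least $c_0/2$ when $t\le c_0v/(8\mu_\Sigma)$. ∎

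### 3.3 Proof of Lemma 1

Run the Poisson processes on $(-\infty,0]$. Let $\mathcal F_t$ be generated by the events in $[-t,0]$, and let $\Phi_t$ be the map that applies these events in chronological order. When the interval grows to include a new event with map $F$, we have
$$\Phi_t=\Phi_{t-}\circ F. \tag{3.7}$$
By (3.1), the vector $\Phi_t(0)$ increases with $t$, and $|\Phi_t(0)|$ has jumps of size at most one. Its distribution is $\mathbb P_0^t$. Comparison with a stationary copy shows that $\mathbb P_0^t$ is dominated by $\pi$.

Hence $Q=\lim_t\Phi_t(0)$ is almost surely finite. Its distribution is the TV limit of $\mathbb P_0^t$, so it is stationary and equals $\pi$. Association passes to this limit.

Let $\sigma$ be a stopping time of $(\mathcal F_t)$. On $\{\sigma<\infty\}$, the strong Markov property of the Poisson processes gives
$$Q=\Phi_\sigma(Q'),\qquad\text{where $Q'\sim\pi$ is independent of $\mathcal F_\sigma$.} \tag{3.8}$$
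Here $Q'$ is constructed in the same way as $Q$, from the events before time $-\sigma$.

Let $\sigma$ be the first $t$ with $|\Phi_t(0)|=k$. Then $\{\sigma<\infty\}=\{|Q|\ge k\}$. On this event, (3.1) and (3.8) give $|Q|\le k+|Q'|$. This proves (3.3).

Choosing $k$ with $\pi(|q|\ge k)\le1/2$ in (3.3) shows that $|q|$ has an exponential tail. Finally, $\mathbb E_\pi[\mathcal L|q|]=0$ gives $\lambda\le\mu_\Sigma$. ∎

### 3.4 Proof of Lemma 2

The first claim holds because $\mathrm{Cov}_\nu(q_i,q_j)\ge0$. Let $f_+$ and $f_-$ be the functions $(|q|+f)/2$ and $(|q|-f)/2$, each centered under $\nu$. Both are increasing because $f$ is Lipschitz. Therefore
$$\mathrm{Var}_\nu(|q|)-\mathrm{Var}_\nu(f)=4\,\mathrm{Cov}_\nu(f_+,f_-)\ge0 .$$
For real $\theta$, the functions $e^{\theta f_+}$ and $e^{\theta f_-}$ are monotone in the same direction. Association, truncation and monotone convergence give
$$\mathbb E_\nu[e^{\theta f_+}]\;\mathbb E_\nu[e^{\theta f_-}]\le\mathbb E_\nu\big[e^{\theta(|q|-\mathbb E_\nu|q|)}\big].$$
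Each factor on the left is at least one by Jensen's inequality. So each factor is at most the right-hand side. Since $f-\mathbb E_\nu f=f_+-f_-$, the Cauchy–Schwarz inequality and the cases $\theta=\pm2u$ give the last claim. ∎

### 3.5 Proof of Lemma 3

We use the construction of Section 3.3. By (3.8), the martingale $M_t=\mathbb E[\,|Q|\mid\mathcal F_t]$ is
$$M_t=\sum_y\pi(y)\,|\Phi_t(y)|.$$
It starts at $\bar q$ and converges to $|Q|$. By (3.1) and (3.7), its jumps have size at most $1\le s$.

Let $\sigma$ be a stopping time. Conditionally on $\mathcal F_\sigma$ and on $\sigma<\infty$, equation (3.8) expresses $|Q|$ as a Lipschitz function of a fresh sample from $\pi$. Lemma 2 therefore gives $\mathrm{Var}(|Q|\mid\mathcal F_\sigma)\le v$. By Doob's maximal inequality,
$$\mathbb P\Big(\sup_{t\ge\sigma}|M_t-M_\sigma|\ge2s\ \Big|\ \mathcal F_\sigma\Big)\le\frac{v}{4s^2}\le\frac14 .$$

Let $\sigma_0=0$, and let $\sigma_{k+1}$ be the first time $t\ge\sigma_k$ with $|M_t-M_{\sigma_k}|\ge2s$. Then $\mathbb P(\sigma_k<\infty)\le4^{-k}$. Each completed stage moves $M$ by at most $3s$, and a stage that never ends moves it by at most $2s$. Hence $\mathbb P\big(\big||Q|-\bar q\big|\ge3ks\big)\le4^{-k}$, and
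$$\mathbb E_\pi[W]\le\sum_{k\ge0}4^{-k}e^{3(k+1)/4}<5 .\qquad∎$$

### 3.6 Proof of Lemma 4

The two copies use the same arrivals. At server $i$, they use the same service events while $X_i=Y_i$, and independent service events while $X_i\ne Y_i$. Each copy has the correct distribution, and the copies stay together once they meet. Let
$$N=|X-Y|,\qquad r=\sum_i\mu_i\,\mathbb I_{\{X_i\ne Y_i\}}.$$

By (3.1), common events do not increase $N$. If $X_i\ne Y_i$, then a service event for the longer of the two queues decreases $N$ by one. A service event for the shorter queue increases $N$ by at most one. So, for increasing $\psi$ and $N\ge1$, the drift of $\psi(N)$ is at most
$$r\,\big(\psi(N+1)+\psi(N-1)-2\psi(N)\big).$$
The choice $\psi(N)=N$ gives $\mathbb EN(u)\le\mathbb EN(0)$. The choice $\psi(N)=\min\{N,k\}$, for an integer $k\ge1$, has drift at most $-r\,\mathbb I_{\{N=k\}}$. Dynkin's formula then gives
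$$\mathbb E\int_0^\infty r(u)\,\mathbb I_{\{N(u)=k\}}\,du\le\mathbb E\min\{N(0),k\}. \tag{3.9}$$
Since zero is absorbing for $N$, we also have
$$t\,\mathbb P(N(t)>0)\le\int_0^t\mathbb P(N(u)>0)\,du. \tag{3.10}$$

(a) Let $h=\sqrt{\mu_{\min}t}$. Markov's inequality gives $\mathbb P(N(u)>h)\le|x-y|/h$. We have $r\ge\mu_{\min}$ whenever $N>0$. So, by (3.9), the expected time during which $1\le N\le h$ is at most $h|x-y|/\mu_{\min}$. Substituting both bounds into (3.10) proves (a).

(b) Suppose that $X\ne Y$ and that $\|X-Y\|_{(l)}\le h_l$ for all $l$. Choose $l\ge0$ so that the number of differing coordinates lies in $(2^{l-1},2^l]$. Then $N=\|X-Y\|_{(l)}\le h_l$ and $r\ge2^{l-1}\mu_{\min}$. It follows that
$$\mathbb P(N(u)>0)\le\delta+\sum_{l\ge0}\frac{2^{1-l}}{\mu_{\min}}\,\mathbb E\big[r(u)\,\mathbb I_{\{1\le N(u)\le h_l\}}\big].$$
By (3.9), the time integral of the $l$-th expectation is at most $\sum_{1\le k\le h_l}k\le h_l^2$. Now (3.10) proves (b).

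The arrival rates played no role in this argument, so they may depend on time. ∎

### 3.7 Proof of Lemma 5

Start the coupling of Lemma 4 from two independent samples of $\pi$. Then $X(u)\sim\pi$ and $Y(u)\sim\pi$ for all $u$, and $\beta(t)\le\mathbb P(X(t)\ne Y(t))$.

The function $f_l(q)=\|q-\mathbb E_\pi q\|_{(l)}$ is Lipschitz, so its variance is at most $s^2$ by Lemma 2. Set
$$h_l=2\big(\mathbb E_\pi f_l+30\cdot2^{l/4}s\big).$$
We have $\|X-Y\|_{(l)}\le f_l(X)+f_l(Y)$. By Chebyshev's inequality, the hypothesis of Lemma 4(b) holds with
$$\delta=\frac{2}{900}\sum_{l\ge0}2^{-l/2}<\frac1{128}.$$

It remains to bound $\sum_l2^{-l}h_l^2$. For a vector $z$, let $z_1^*\ge z_2^*\ge\cdots$ be its absolute entries, followed by zeros. Since $\sum_{2^l\le k<2^{l+1}}k^{-2}\ge2^{-l-1}$, Hardy's inequality gives
$$\sum_{l\ge0}2^{-l}\|z\|_{(l)}^2\le2\sum_{k\ge1}\Big(\frac{z_1^*+\dots+z_k^*}{k}\Big)^2\le8\sum_iz_i^2 .$$
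By Jensen's inequality and Lemma 2,
$$\sum_l2^{-l}(\mathbb E_\pi f_l)^2\le8\sum_i\mathrm{Var}_\pi(q_i)\le8v .$$
Thus $\sum_l2^{-l}h_l^2\le Cs^2$. Lemma 4(b) gives $\beta(t)\le\frac1{128}+Cs^2/(\mu_{\min}t)$, which proves the lemma. ∎

### 3.8 Proof of Corollary 1

Summing (3.3) over $k\ge1$ and $l\ge0$ gives
$$\tfrac12\,\mathbb E_\pi\big[|q|(|q|+1)\big]\le\bar q(\bar q+1).$$
Hence $\mathbb E_\pi|q|^2\le2\bar q^2+\bar q$ and $v\le\bar q(\bar q+1)$. Every $s\ge1+\bar q$ is therefore allowed in Theorem 1(a). The first bound follows from $\mathbb E_\pi|x-q|\le|x|+s$.

By (3.1) and Lemma 1, $|q(t)|$ is stochastically dominated by $|x|+|Q|$ with $Q\sim\pi$. Under any coupling, $|q(t)|-|Q|$ therefore has $L^2$ norm at most $|x|+2\sqrt2\,s$. The second bound follows by choosing an optimal coupling and applying the Cauchy–Schwarz inequality on $\{q(t)\ne Q\}$. ∎

## 4 Proof of Theorem 2

We need a drift estimate for the upper bounds and an anti-concentration estimate for the lower bound. The latter is used again in Section 5.

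**Lemma 6.** *Let $\varphi(k)=(1+\epsilon/2)^k-\epsilon k/2$ and $V(x)=\frac1n\sum_i\varphi(x_i)$. Then $\frac12e^{2\epsilon k/5}\le\varphi(k)\le e^{\epsilon k/2}$. In a JSQ network whose load is at most $1-\epsilon$ at every time,*
$$\mathbb E_x[V(q(t))]\le e^{-\mu_{\min}\epsilon^2t/4}\,V(x)+2\kappa. \tag{4.1}$$

**Lemma 7.** *Consider a stable monotone system and a set $U$ of servers. Let $\alpha(q)$ and $\omega(q)$ be the rates at which jobs enter and leave $U$ in state $q$. Suppose that $\alpha\ge\alpha_0>0$ everywhere, and that $\mathbb E_\pi(\omega-\alpha)^+\le p\,\alpha_0$ for some $0<p\le1/8$. Then $v\ge c/p^2$, and $d_{\rm TV}(\mathbb P_x^t,\pi)\ge1/2$ for every $x$ and every $t\le c/(\mu_\Sigma p^2)$.*

*Proof of Theorem 2.* We check the conditions of Proposition 2 with $b=2\kappa$, for the transition kernel over any time interval of length $T$. The drift condition follows from (4.1) if the constant in $T$ is large enough.

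Let $V(x)+V(y)\le48\kappa$, and run the coupling of Lemma 4 from $(x,y)$. By (4.1), $\mathbb E[V(X(u))+V(Y(u))]\le52\kappa$ for all $u$. So, at each time, with probability at least $7/8$,
$$\sum_ie^{2\epsilon|X_i-Y_i|/5}\le2n\big(V(X)+V(Y)\big)\le832\,\kappa n .$$
Let $k_l=\min\{2^l,n\}$. On this event, Jensen's inequality applied to the $k_l$ largest terms gives
$$\|X-Y\|_{(l)}\le h_l:=\frac{5k_l}{2\epsilon}\log\frac{832\,\kappa n}{k_l}.$$

To sum these bounds, index the terms with $2^l\le n$ by $j=\lfloor\log_2n\rfloor-l$. The remaining terms form a geometric series. This gives
$$\sum_l2^{-l}h_l^2\le\frac{Cn}{\epsilon^2}\sum_{j\ge0}2^{-j}(1+j+\log\kappa)^2\le\frac{Cn(1+\log\kappa)^2}{\epsilon^2}.$$
By Lemma 4(b), the two copies differ at time $T$ with probability at most $1/4$, if the constant in $T$ is large enough. So Proposition 2 applies.

Since $V(x)\le e^{\epsilon\|x\|_\infty/2}$, inequality (4.1) gives $\mathbb E_x[V(q(t))]\le3\kappa$ for $t\ge t_x$. We apply Proposition 2 from time $\max\{t_x,t_y\}$ onward. Its prefactor is at most $1+6/16$, and rounding down the number of intervals costs a factor of two. This proves (c).

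For constant rates, (4.1) shows that the increasing limit $Q$ of Section 3.3 is finite. So the network is stable, and $\mathbb E_\pi V\le2\kappa$ by Fatou's lemma. The same argument with $\pi$ in place of $\mathbb P_y^t$ proves (a).

For (b), let $U$ attain the maximum in (2.2), and let $\mu_U=\sum_{i\in U}\mu_i$. Then $\alpha\ge\rho\mu_U$ and $\omega\le\mu_U$. Lemma 7 applies with $p=\epsilon/\rho\le1/8$. ∎

### 4.1 Proof of Lemma 6

Let $\eta=\epsilon/2$. The upper bound on $\varphi$ is immediate. The lower bound follows from $\log(1+\eta)\ge4\eta/5$ for $\eta\le1/2$, together with $e^{4u/5}\ge2u$ at $u=\eta k$.

The increment $\varphi'(k):=\varphi(k+1)-\varphi(k)=\eta((1+\eta)^k-1)$ is non-negative and increasing. Let $U_u=\{i:\varphi'(x_i)>u\}$. By the JSQ rule and (2.2), the contribution of arrivals to $n\mathcal LV(x)$ is
$$\sum_a\lambda_a\min_{i\in S_a}\varphi'(x_i)=\int_0^\infty\sum_{a:\,S_a\subseteq U_u}\lambda_a\,du\le\rho\sum_i\mu_i\varphi'(x_i).$$
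Next, $(1+\eta)^{-1}-\rho\ge\epsilon/2$. So, for every $k\ge0$,
$$\rho\varphi'(k)-\mathbb I_{\{k\ge1\}}\varphi'(k-1)\le-\eta(1+\eta)^k\Big(\frac1{1+\eta}-\rho\Big)+\eta\epsilon\le-\frac{\epsilon^2}{4}\varphi(k)+\frac{\epsilon^2}{2}.$$
The first inequality is an equality for $k\ge1$. For $k=0$, its left side is zero and its right side is positive.

Multiplying by $\mu_i/n$ and summing over the servers gives $\mathcal LV\le-\frac14\mu_{\min}\epsilon^2(V-2\kappa)$. Dynkin's formula applies because the number of arrivals in a bounded interval has all exponential moments. It yields (4.1). ∎

### 4.2 Proof of Lemma 7

Let $N_U=\sum_{i\in U}q_i$. Stationarity applied to $(N_U-k)^+$ gives $\mathbb E_\pi[\alpha;N_U\ge k]=\mathbb E_\pi[\omega;N_U>k]$. Hence
$$\alpha_0\,\pi(N_U=k)\le\mathbb E_\pi[\omega-\alpha;\,N_U>k]\le p\,\alpha_0 ,$$
so every value of $N_U$ has probability at most $p$. Adding an independent uniform variable on $[0,1]$ to $N_U$ produces a density bounded by $p$. Such a density has variance at least $1/(12p^2)$. By Lemma 2,
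$$v\ge\mathrm{Var}_\pi(N_U)\ge(p^{-2}-1)/12 .$$

By (3.2) and Chebyshev's inequality, there is an interval of length $4\sqrt{2\mu_\Sigma t}$ that contains $N_U$ with $\mathbb P_x^t$-probability at least $3/4$. Its $\pi$-probability is at most $p(1+4\sqrt{2\mu_\Sigma t})$. This is at most $1/4$ when $t\le1/(2048\,\mu_\Sigma p^2)$. ∎

## 5 Proof of Theorem 3

We build a pool of about $n/3$ servers that JSQ keeps almost exactly critically loaded over a range of order $1/\epsilon$ of queue lengths. The number of jobs in the pool then wanders over a range of order $n/\epsilon$. Two further groups of servers supply the overflow traffic that sustains this.

### 5.1 The network

Let $m=\lfloor n/3\rfloor$ and $K=5000$, so that $K\le m$ and $n\le4m$. Let $j=\lfloor1/(144\epsilon)\rfloor$. Then $j\ge1$ and
$$144j\le1/\epsilon\le288j .$$
Take disjoint groups $U_1,U_2,U_3$ of $m$ servers each, and the following job types, with any priority orders.

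| Type | Compatible servers | Arrival rate |
|---|---|---|
| 1 | $U_1$ | $(1-\epsilon)m$ |
| 2 | $U_1\cup U_2$ | $\epsilon(m+K)$ |
| 3 | $U_2$ | $(1-3\epsilon)m$ |
| $4_i$, for $i\in U_3$ | $U_2\cup\{i\}$ | $8\epsilon$ |
| $5_i$, for $i\in U_3$ | $\{i\}$ | $1-9\epsilon$ |

Each of the at most two remaining servers has its own arrival stream of rate $1-\epsilon$.

Consider the static policy that spreads type 1 uniformly over $U_1$, spreads types 2 and 3 uniformly over $U_2$, and sends types $4_i$ and $5_i$ to server $i$. It produces independent $M/M/1$ queues with loads at most $1-\epsilon$. So the load (2.2) is at most $1-\epsilon$, and $U_1$ attains this value.

For a unit-rate $M/M/1$ queue with load $\rho'\le1-\epsilon$, the process $(\rho')^{-q(t)/2}e^{(1-\sqrt{\rho'})^2t}$ is a martingale until the queue empties; see [20]. A stationary copy has therefore not yet emptied by time $t$ with probability at most
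$$(1+\sqrt{\rho'})\,e^{-(1-\sqrt{\rho'})^2t}\le2e^{-\epsilon^2t/4}.$$
Once it empties, it agrees with the initially empty copy driven by the same events. A union bound over the servers proves the claim about static routing.

From now on the policy is JSQ, and all expectations are under $\pi$. Let $I$ be the number of idle servers in $U_1$.

**Lemma 8.** *We have $\mathbb E[I]\le20/j$.*

*Proof of Theorem 3.* We apply Lemma 7 to $U_1$. Here $(1-\epsilon)m\le\alpha\le m+K\epsilon$ and $\omega=m-I$. Stationarity gives $\mathbb E\alpha=\mathbb E\omega$, so
$$\mathbb E(\omega-\alpha)^+=\mathbb E(\alpha-\omega)^+\le K\epsilon+\mathbb E[I]\le10760\,\epsilon .$$
We may therefore take $p=11000\,\epsilon/m\le1/8$. Since $\mu_\Sigma=n\le4m$, Lemma 7 gives both remaining claims. ∎

### 5.2 Proof of Lemma 8

We begin with an estimate that is used twice. Let $U$ be $U_1$ or $U_2$. Every compatibility set contains all of $U$ or none of it, so a job that enters $U$ joins a shortest queue of $U$. Let $H=\sum_{i\in U}(k-q_i)^+$ for an integer $k\ge1$.

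Suppose that, whenever $H>0$, jobs enter $U$ at rate at least $m+\gamma-\gamma'\mathbb I_E$, where $E$ is a set of states and $\gamma,\gamma'>0$. Each such job lowers $H$ by one, while services raise $H$ by one at rate at most $m$. Therefore
$$\mathcal L\Big[\frac{H(H+1)}2\Big]\le m(H+1)-(m+\gamma-\gamma'\mathbb I_E)H .$$
Taking expectations and using $H\le mk$ gives
$$\gamma\,\mathbb E[H]\le m+\gamma'mk\,\pi(E). \tag{5.1}$$

*Step 1: many queues in $U_3$ are long.* Deleting arrivals can only shorten queues. So the queues in $U_3$ dominate independent stationary $M/M/1$ queues of load $1-9\epsilon$. Each of these has length at least $4j$ with probability $(1-9\epsilon)^{4j}\ge3/4$.

Let $E_3$ be the event that fewer than $m/2$ queues of $U_3$ have length at least $4j$. Chebyshev's inequality gives $\pi(E_3)\le3/m$.

*Step 2: all queues in $U_2$ are usually long.* Let $H_2=\sum_{i\in U_2}(4j-q_i)^+$. If $H_2>0$ and $E_3$ does not occur, then the types $4_i$ send jobs to $U_2$ at total rate at least $4\epsilon m$. So (5.1) applies with $\gamma=\epsilon m$ and $\gamma'=4\epsilon m$. It gives
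$$\mathbb E[H_2]\le1/\epsilon+48j\le336j .$$
Each queue of $U_2$ with length at most $2j$ contributes at least $2j$ to $H_2$. The expected number of such queues is therefore at most $168$.

Let $E_2=\{\min_{i\in U_2}q_i<2j\}$. The quantity $\sum_{i\in U_2}(2j-q_i)^+$ increases only through a service at a queue of length at most $2j$. On $E_2$ it decreases at rate at least $(1-3\epsilon)m$. The mean rates of increase and decrease are equal, so
$$\pi(E_2)\le\frac{168}{(1-3\epsilon)m}\le\frac{200}m .$$

*Step 3: the queues in $U_1$ are long on average.* Let $H_1=\sum_{i\in U_1}(2j-q_i)^+$. If $H_1>0$ and $E_2$ does not occur, then all type 2 jobs enter $U_1$. So (5.1) applies with $\gamma=K\epsilon$ and $\gamma'=2\epsilon m$. It gives
$$\mathbb E[H_1]\le\frac{m/\epsilon+800\,mj}{K}\le\frac{mj}4. \tag{5.2}$$

*Step 4: few queues in $U_1$ lie far below the median.* Let $M$ be the $\lceil m/2\rceil$-th smallest queue length in $U_1$, and let
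$$D=\sum_{i\in U_1}(M-1-q_i)^+ .$$
A service cannot increase $M$. It increases $D$ by at most one, and only if it occurs at one of the at most $m/2$ queues shorter than $M$.

If $D>0$, an arrival to $U_1$ leaves $M$ unchanged and lowers $D$ by one. If $D=0$, an arrival leaves $D=0$. Indeed, $M$ can increase only by one, and only when every queue of $U_1$ already has length at least $M$. Hence
$$\mathcal L\Big[\frac{D(D+1)}2\Big]\le\frac m2(D+1)-(1-\epsilon)mD .$$
Taking expectations gives $\mathbb E[D]\le1/(1-2\epsilon)\le2$. On $\{M>j\}$, each idle server contributes at least $j$ to $D$. Therefore
$$\mathbb E[I;\,M>j]\le2/j. \tag{5.3}$$

*Step 5: a covariance bound.* Let $J$ be the number of idle servers in the whole network. Then
$$\mathcal L|q|=\lambda-n+J,\qquad \mathcal L|q|^2=2|q|(\lambda-n+J)+\lambda+n-J .$$
Taking expectations gives $\mathrm{Cov}(|q|,J)=-\lambda$. The function $|q|+H_1$ is increasing, while $J$, $J-I$ and $H_1$ are decreasing. Since $\pi$ is associated,
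$$\mathrm{Cov}(H_1,I)\le\mathrm{Cov}(H_1,J)\le-\mathrm{Cov}(|q|,J)=\lambda\le4m .$$

On $\{M\le j\}$, at least $m/2$ queues of $U_1$ have length at most $j$, so $H_1\ge mj/2$. Combining this with (5.2) and (5.3) gives
$$4m\ge\mathbb E[H_1I]-\mathbb E[H_1]\,\mathbb E[I]\ge\frac{mj}2\Big(\mathbb E[I]-\frac2j\Big)-\frac{mj}4\,\mathbb E[I]=\frac{mj}4\,\mathbb E[I]-m .$$
Thus $\mathbb E[I]\le20/j$. ∎

## 6 Conclusion and future work

For monotone load balancing with Poisson arrivals and exponential service, stability implies exponential convergence. When the steady-state variance of the total queue length is at least one, it determines the convergence time up to a factor of order $\mu_\Sigma/\mu_{\min}$. Steady-state bounds for these systems can therefore be used directly as transient bounds. For large JSQ networks of unit-rate servers at high load, the worst-case convergence time from the empty state is of order $n/(1-\rho)^2$.

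Several questions remain open. Both ends of Theorem 1 are attained, so locating a particular system between them requires more information than $v$. It is natural to ask whether the lower bound is correct, up to logarithmic factors, whenever the network looks the same from every server. The slow networks of Theorem 3 have large compatibility sets, and we do not know the worst case when each job has only two choices. Finally, with general service times, JSQ no longer has the coupling of Section 3.1. Workload-based policies have related monotonicity properties [1], and may be the right place to look for an analogue of Theorem 1.
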